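# A Fourth-Root Law for Lyapunov Variables in Affine $H_\infty$ Synthesis with Few Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We ask how many auxiliary variables an exact linear matrix inequality (LMI) needs in order to express an $H_\infty$ bound on a system with $n$ states. The system depends affinely on a fixed number of tunable gains, its input and output dimensions are fixed, and the size of the matrices is not restricted. The bounded real lemma uses $n(n+1)/2$ such variables. We prove that $O(n^{1/4})$ suffice when the number of peak frequencies, counted with multiplicity, is bounded over the feasible set. The same estimate holds for generic plants.

The exponent is optimal. For a scalar channel with six or more gains and $n\ge 8$, there is an open set of plants for which every exact LMI has at least $2(n+1)^{1/4}-7$ auxiliary variables. The obstruction arises where two peak frequencies merge.

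***Index Terms*—** $H_\infty$ synthesis, bounded real lemma, Lyapunov variables, peak frequencies, linear matrix inequality (LMI), bilinear matrix inequality (BMI), spectrahedral shadows.

## I. INTRODUCTION

This paper concerns $H_\infty$ design problems in which the plant is large and the number of tunable gains is small. The bounded real lemma turns the performance specification into a matrix inequality, at the price of a symmetric $n\times n$ matrix of new unknowns. Apkarian and Noll [1] identify this quadratic growth as the main obstacle to matrix inequality methods. They work instead with the nonsmooth norm itself, and exploit the fact that only a few frequencies are active at a time.

That leaves open whether the Lyapunov variables are required by the problem or only by the lemma. We settle the order of growth when the closed loop is affine in the gains. Under a quantitative form of the finite peak hypothesis of [1], which holds for generic plants of large order, there is an exact LMI with $O(n^{1/4})$ auxiliary variables. For scalar channels with at least six gains, this order is necessary on an open set of plants, however large the matrices are allowed to be. The construction also gives BMIs with $O(n^{1/4})$ variables for true feedback loops, on compact sets of stabilizing controllers with boundedly many peaks.

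Several methods reduce the cost of the Lyapunov matrix. Structured interior point methods exploit a parametrization of the dual program by $O(n)$ variables [3]. Cutting plane methods replace the constraint by successive outer approximations [4]. Neither gives an exact LMI for the feasible gains with fewer variables.

In convex algebraic geometry, LMI descriptions are usually measured by the size of their matrices [5], [6] or of their diagonal blocks [7]. The closest result is due to Scheiderer [8]. It implies that a scalar frequency domain inequality with a fixed number of parameters has a description with blocks of bounded size, but it does not bound the number of variables. Obstructions to nonlinear changes of variables, a different question, are studied in [9]. We know of no earlier exact description with a sublinear number of variables for generic plants. Nor do we know of an earlier lower bound that grows as a power of $n$ for a fixed number of gains and unrestricted matrix size.

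Some of our tools have precedents. The upper bound groups monomials in the manner of Paterson and Stockmeyer [10], eliminates them in reverse order as in [11], and localizes to short intervals as in [8]. Its new ingredient is a quartic identity, which accounts for the exponent $1/4$. The lower bound starts from the factorization of [5], made semialgebraic and analytic as in [12], [13]. It then shows that a bounded number of subspaces leave only finitely many possible plants. This step was suggested by the finite determination of abelian relations in web geometry [14].

Section II states the problem and the results. Section III proves an algebraic lemma, from which Section IV builds the LMI. Section V proves the lower bound.

## NOTATION

$X^H$ is the conjugate transpose of $X$, and $X\succeq0$ means that $X$ is positive semidefinite. For a polynomial matrix $E$ we put $E^\#(t)=E(\bar t)^H$. The annihilator of a subspace $L$ is $L^\perp$. A property is *generic* if it holds outside a proper algebraic subset of the data.

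We use the following facts about semialgebraic sets [15]. They are closed under projection and Boolean operations, and admit semialgebraic choice functions. A semialgebraic map on an open set is analytic on a dense open subset. Semialgebraic maps do not increase dimension, and the dimension of the source is at most that of the image plus the largest fiber dimension. A countable semialgebraic set is finite. A semialgebraic set without interior lies in a proper algebraic subset.

## II. AFFINE $H_\infty$ SYNTHESIS

Let $A\in\mathbb R^{n\times n}$ be Hurwitz. We consider real $p\times m$ transfer matrices

$$T_x(s)=T_0(s)+\sum_{i=1}^d x_iT_i(s),\qquad T_i(s)=C_i(sI-A)^{-1}B+D_i, \tag{1}$$

with gains $x\in\mathbb R^d$. The *plant* is the collection $(A,B,C_i,D_i)$, and its feasible set is

$$\mathcal C=\{x\in\mathbb R^d:\ \|T_x\|_\infty\le1\}.$$

**Example 1. Convex designs.** Feedforward compensators and filters with $d$ linear coefficients have the form (1). So do feedback loops whose Youla parameter ranges over a $d$-dimensional space. □

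**Example 2. Local models.** Linearizing the closed-loop transfer matrix at a stabilizing structured controller gives a family (1), where $x$ is the step in the controller parameters. □

An *LMI description with $a$ auxiliary variables* is an identity

$$\mathcal C=\{x:\ F(x,y)\succeq0\text{ for some }y\in\mathbb R^a\},$$

where $F$ is an affine map into real symmetric matrices of any finite size. Its coefficients may depend on the plant in any way. Linear equations, Hermitian LMIs and finite systems of LMIs can be put in this form without new variables. We write $a(\mathcal C)$ for the least possible $a$. For controllable $(A,B)$, the bounded real lemma [2] gives $a(\mathcal C)\le n(n+1)/2$.

For $\|T\|_\infty\le1$, the *peak count* of $T$ is the number of zeros of $\det(I-T(j\omega)^HT(j\omega))$ on $\mathbb R\cup\{\infty\}$, counted with multiplicity. The local variable at infinity is $1/\omega$. The following condition is a quantitative form of hypothesis (H) in [1].

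**(H$_\mu$)** For every $x\in\mathcal C$, the peak count of $T_x$ is at most $\mu$.

**Theorem 1.**

(a) Under (H$_\mu$), we have $a(\mathcal C)\le c\,n^{1/4}$, where $c$ depends only on $d,p,m,\mu$.

(b) For a generic plant (1), we have $a(\mathcal C)\le c'n^{1/4}$, where $c'$ depends only on $d,p,m$.

**Theorem 2.** Let $p=m=1$, $d\ge6$ and $n\ge8$. There is a nonempty open set of plants (1) on which

$$a(\mathcal C)\ge 2(n+1)^{1/4}-7 .$$

This open set contains generic plants, so the exponent in Theorem 1(b) cannot be lowered. By Lemma 3 below, neither can the exponent in Theorem 1(a).

From now on transfer matrices are evaluated only at $j\omega$, and $s,t$ denote ordinary variables or parameters.

## III. DIVISION WITH FEW PARAMETERS

We shall divide a fixed polynomial $h$ by a product $q'q$ whose roots follow the peaks. As the roots move, the quotients may span a space of dimension comparable to $\deg h$. The next lemma extends the quotient to two variables in such a way that the resulting products span a much smaller space. The prime does not denote a derivative here.

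**Lemma 1.** Let $b\ge2$ and $\rho\ge0$ be integers, and let $h\in\mathbb C[t]$ have degree less than $b^4$. There is a linear space $\mathcal W_h\subset\mathbb C[s,t]$ of dimension at most $13(4\rho+1)^2b$ with the following property. For all monic $q,q'$ of degree $\rho$, there are polynomials $R(t)$ and $H(s,t)$ such that

$$h(t)=R(t)+q'(t)q(t)H(t,t),\qquad \deg R\le4\rho+1,$$

$$q'(s)q(t)H(s,t)\in\mathcal W_h .$$

Both $R$ and $H$ depend polynomially on the coefficients of $q$ and $q'$.

*Proof:* List the distinct monomials $t^{ib^l}$, with $0\le i<b$ and $0\le l\le3$, by increasing degree as $u_0=1,u_1=t,u_2,\dots,u_J$. There are at most $4b$ of them. Each $u_i$ with $i\ge2$ is a product $u_{\alpha(i)}u_{\beta(i)}$ of two earlier ones. Expansion in base $b$ shows that every monomial of degree less than $b^4$ is a product of four of them. Hence, with $u=(u_0,\dots,u_J)$, there is a symmetric four-linear form $\Lambda$ such that

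$$h(t)=\Lambda\big(u(t),u(t),u(t),u(t)\big).$$

Let $P(s)$ be the vector of remainders of $u(s)$ modulo $q'(s)$, and $Q(t)$ the vector of remainders of $u(t)$ modulo $q(t)$. Let $\mathcal P$ be the space of polynomials of degree at most $4\rho$ in each of $s$ and $t$.

*Step 1.* The following identity holds in four commuting variables:

$$\begin{aligned}
&(U-P)(V-Q)\,(U^2-UV+V^2+UP+VQ+P^2+PQ+Q^2)\\
&\quad=(U^3V-U^2V^2+UV^3)+(V-U)(U^2Q-V^2P)\\
&\qquad-(P+Q)(UQ^2+VP^2)+PQ(P^2+PQ+Q^2).
\end{aligned}\tag{2}$$

Its essential feature is that the right side has no term of degree two in $(U,V)$.

Substitute the vectors $U=u(s)$, $V=u(t)$, $P=P(s)$, $Q=Q(t)$, and interpret each product of four factors by means of $\Lambda$. This respects the identity because $\Lambda$ is symmetric and multilinear. Call the result $K(s,t)$. By the left side of (2), $K$ is divisible by $q'(s)q(t)$.

Consider the four terms on the right. The first does not depend on $q,q'$. The second is linear in the at most $8\rho b$ coefficients of $P$ and $Q$. The last two lie in

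$$\sum_i\big(u_i(s)\mathcal P+u_i(t)\mathcal P\big).\tag{3}$$

For $s=t$, the first term equals $h(t)$ and the second vanishes. Therefore

$$h(t)=K(t,t)+\sum_{i=0}^Ja_i(t)u_i(t),\qquad\deg a_i\le4\rho.\tag{4}$$

*Step 2.* We remove the terms $i=J,J-1,\dots,2$ from this sum, in that order. Write $a_i=a^0+q'q\,a^1$, with $\deg a^0<2\rho$ and $\deg a^1\le2\rho$. With $\alpha=\alpha(i)$ and $\beta=\beta(i)$, put

$$K_i(s,t)=q'(s)q(t)a^1(t)u_i(t)+a^0(t)\big(u_\alpha(s)-P_\alpha(s)\big)\big(u_\beta(t)-Q_\beta(t)\big).$$

This polynomial is divisible by $q'(s)q(t)$. It lies in the sum of (3) and $u_\alpha(s)u_\beta(t)\mathcal P$. Moreover,

$$a_iu_i=K_i(t,t)+a^0Q_\beta u_\alpha+a^0P_\alpha u_\beta-a^0P_\alpha Q_\beta .$$

We add $K_i$ to $K$ and update $a_\alpha$, $a_\beta$ and $a_0$. Then (4) still holds, with the same degree bound and without the term $i$.

At the end, put $R=a_0+a_1t$ and $H=K/(q'(s)q(t))$. The final $K$ lies in a space that does not depend on $q,q'$ and has dimension at most

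$$1+8\rho b+12b(4\rho+1)^2\le13b(4\rho+1)^2 .$$

All divisions were by monic polynomials, which gives the polynomial dependence. ∎

## IV. AN LMI WITH $O(n^{1/4})$ VARIABLES

In subsections A and B, $\mathcal V$ is a real linear space of $m_0\times m_0$ polynomial matrices $M=M^\#$ of degree at most $k$, where $k\ge1$. We fix a compact set $\mathcal M\subset\mathcal V$ such that every $M\in\mathcal M$ satisfies:

- $M(t)\succeq0$ for all real $t$;
- $\det M$ has at most $\mu$ zeros in $[-1,1]$, counted with multiplicity.

### A. Extracting the peaks

We use the classical extraction of zeros from spectral factorization, with uniform bounds.

**Lemma 2.** There is $c_0>0$ such that every $M\in\mathcal M$ has a polynomial factorization $M=E^\#SE$ with the following properties. The determinant $q=\det E$ is monic of some degree $\rho\le\mu/2$, and $\deg E\le\rho$, $\deg S\le k$. Moreover, $S(t)\succeq c_0I$ on $[-1,1]$. The coefficients of $E$ and $S$ are bounded uniformly in $M$.

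*Proof:* By compactness it suffices to treat those $M\in\mathcal M$ that are close to a given $M^0\in\mathcal M$. Let $\Omega\subset\mathbb C$ be a closed $\delta$-neighborhood of $[-1,1]$ in which $\det M^0$ has no zeros outside $[-1,1]$. For $M$ close to $M^0$, the function $|\det M|$ is uniformly bounded below on $\partial\Omega$. By Rouché's theorem, $\det M$ has at most $\mu$ zeros in $\Omega$.

Let $\lambda$ be one of them. Choose a unit vector $v$ with $M(\lambda)v=0$, and put

$$E_\lambda(t)=I+(t-\lambda-1)vv^H .$$

Then $Mv$ is divisible by $t-\lambda$, and $v^HM$ by $t-\bar\lambda$. The scalar $v^HMv$ is divisible by the product of these factors. For real $\lambda$, this follows from its nonnegativity. Hence $M=E_\lambda^\#M'E_\lambda$, where $M'$ is polynomial of degree at most $k$ and positive semidefinite on $\mathbb R$. Its determinant is $\det M/((t-\lambda)(t-\bar\lambda))$.

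Repeat until no zero remains in $\Omega$. This takes $\rho\le\mu/2$ steps and yields $E$ and $S$ with uniformly bounded coefficients. The function $\det S=\det M/(q^\#q)$ has no zeros in $\Omega$, and its modulus is uniformly bounded below on $\partial\Omega$. The minimum principle gives the same bound on $[-1,1]$. Since $S$ is bounded and positive semidefinite there, the lemma follows. ∎

### B. Construction of the LMI

A *Hermitian kernel* is a polynomial matrix $G(s,t)=\sum G_{\alpha\beta}s^\alpha t^\beta$ in real variables, with $G_{\beta\alpha}=G_{\alpha\beta}^H$. We write $G\succeq0$ if the block matrix $(G_{\alpha\beta})$ is positive semidefinite. This implies $G(t,t)\succeq0$ for all real $t$. The property is preserved by a common affine change of the two variables, and by passing to $E(s)^HG(s,t)E(t)$ for polynomial $E$.

**Proposition 1.** There is an LMI in $(M,y)\in\mathcal V\times\mathbb R^a$, with $a\le c\,k^{1/4}$, such that:

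(i) it has a solution $y$ for every $M\in\mathcal M$;

(ii) if it has a solution for some $M\in\mathcal V$, then $M\succeq0$ on $[-1,1]$.

The constant $c$ depends only on $\dim\mathcal V$, $m_0$ and $\mu$.

*Proof:* We first extend each $M\in\mathcal M$ to a kernel in a small space, and then make that kernel positive.

*Step 1.* Let $b=\lfloor k^{1/4}\rfloor+1$, and factor $M=E^\#SE$ as in Lemma 2. Apply Lemma 1, with $q'=q^\#$, to every entry of every member of a fixed basis of $\mathcal V$. Taking linear combinations gives

$$M(t)=R(t)+q^\#(t)q(t)H(t,t),\qquad\deg R\le4\rho+1 .$$

The matrix $q^\#(s)q(t)H(s,t)$ lies in a space of dimension $O(b)$. Summing over $\rho\le\mu/2$ makes this space independent of $M$. Define

$$\begin{aligned}
S_0(t)&=S(t)-\operatorname{adj}E^\#(t)\,H(t,t)\operatorname{adj}E(t),\\
\widetilde S(s,t)&=S_0(t)+\operatorname{adj}E^\#(s)\,H(s,t)\operatorname{adj}E(t).
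\end{aligned}$$

Then $E^\#S_0E=R$. Thus $q^\#q\,S_0=(\operatorname{adj}E^\#)R(\operatorname{adj}E)$, and $\deg S_0$ is bounded in terms of $m_0$ and $\mu$. It follows that

$$G(s,t):=E(s)^H\widetilde S(s,t)E(t)=E(s)^HS_0(t)E(t)+q^\#(s)q(t)H(s,t)$$

lies in a fixed space of dimension $O(b)$.

Replace $\widetilde S(s,t)$ by $\frac12(\widetilde S(s,t)+\widetilde S(t,s)^H)$, which has the same real-linear effect on $G$. We now have a fixed real space $\mathcal W$ of Hermitian kernels, of dimension $O(b)$, such that for every $M\in\mathcal M$,

$$G=E(s)^H\widetilde S(s,t)E(t)\in\mathcal W,\qquad \widetilde S(t,t)=S(t),\qquad G(t,t)=M(t).$$

By Lemmas 1 and 2, the kernels $\widetilde S$ have uniformly bounded coefficients. Their degree in each variable is at most some $N$ that does not depend on $M$.

*Step 2.* Put $\varepsilon=c_0/(N+1)$. For $t_0\in[-1,1]$ and $\eta>0$, let $\sigma=(s-t_0)/\eta$, $\tau=(t-t_0)/\eta$ and

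$$w_{t_0}(s,t)=\varepsilon\Big(\sum_{i=1}^N\sigma^i\tau^i-N\Big).$$

In the variables $\sigma,\tau$, the coefficient matrix of $\widetilde S+w_{t_0}I$ is

$$\operatorname{diag}\big(S(t_0)-\varepsilon NI,\ \varepsilon I,\dots,\varepsilon I\big)+O(\eta),$$

uniformly in $M$ and $t_0$. The first term is at least $\varepsilon I$. Fix $\eta$ so small that $\widetilde S+w_{t_0}I\succeq0$ for all $M$ and $t_0$. Cover $[-1,1]$ by finitely many intervals $[t_l-\eta,t_l+\eta]$ with $t_l\in[-1,1]$.

The auxiliary variables are a kernel $G\in\mathcal W$ and a Hermitian kernel $Y$ of degree at most $\mu/2$ in each variable. The constraints are

$$G(t,t)\equiv M(t),\qquad Y\succeq0,\qquad G+w_{t_l}Y\succeq0\quad\text{for all }l.\tag{5}$$

All intervals share the same variables, so $a=O(b)$.

For $M\in\mathcal M$, take $G$ from Step 1 and $Y=E(s)^HE(t)$. Then

$$G+w_{t_l}Y=E(s)^H(\widetilde S+w_{t_l}I)E(t)\succeq0,$$

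which proves (i). Conversely, $w_{t_l}(t,t)\le0$ for $|t-t_l|\le\eta$. So (5) implies $M(t)\succeq-w_{t_l}(t,t)Y(t,t)\succeq0$ on each interval, which proves (ii). ∎

*Proof of Theorem 1(a):* Let $\chi$ be the characteristic polynomial of $A$, and put

$$M_x(\omega)=|\chi(j\omega)|^2\begin{bmatrix}I&T_x(j\omega)\\T_x(j\omega)^H&I\end{bmatrix}.\tag{6}$$

This polynomial matrix has degree at most $2n$ and is affine in $x$. We have $x\in\mathcal C$ if and only if both $M_x(t)$ and $t^{2n}M_x(1/t)$ are positive semidefinite on $[-1,1]$. In that case both are positive semidefinite on $\mathbb R$. By (H$_\mu$), their determinants then have at most $\mu$ zeros in $[-1,1]$.

The set $\{T_x:x\in\mathcal C\}$ is compact, and each of the two matrix families lies in a space of dimension at most $d+1$. Apply Proposition 1 to each family and join the two LMIs. ∎

### C. Generic plants

**Lemma 3.** If $n\ge m(4d+3)$, a generic plant satisfies (H$_\mu$) with $\mu=4md(d+1)$.

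*Proof:* Fix $\omega_0\in[0,\infty]$, with local variable $t=\omega-\omega_0$, or $t=1/\omega$ at infinity. Let $\mathcal J_e$ be the space of complex $p\times m$ jets $Y(t)$ modulo $t^e$. At $\omega_0=0$ and $\omega_0=\infty$ we impose $Y(-t)=\overline{Y(t)}$. Call a jet *flat of order $e$* if

$$\operatorname{dist}\big(1,\operatorname{spec}Y(t)^HY(t)\big)=O(|t|^e).$$

This condition is semialgebraic. By Weyl's inequality, it does not depend on the representative of the jet.

Let $\Gamma$ be the group of invertible real scalar jets, restricted to even jets at $0$ and $\infty$. By Rellich's theorem [16], the eigenvalues $\lambda_i(t)$ of $Y^HY$ can be chosen analytic. For $\gamma\in\Gamma$, the jet $\gamma Y$ is flat only if $\gamma^2\lambda_i\equiv1\pmod{t^e}$ for some $i$. For a given $Y$ this leaves finitely many $\gamma$.

Thus $\{(\gamma,Y):\gamma Y\text{ is flat}\}$ has dimension at most $\dim\mathcal J_e$. This set is in semialgebraic bijection with $\Gamma\times\{\text{flat jets}\}$. Flat jets therefore have codimension at least $\dim\Gamma$. This is $e$ for $0<\omega_0<\infty$, and $\lceil e/2\rceil$ at $0$ and $\infty$.

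A generic pair $(A,B)$ is controllable, with all controllability indices at least $\lfloor n/m\rfloor\ge4d+3$. Let $\mathcal T$ be the space of transfer matrices with this pair. It consists of the fractions $PQ^{-1}$, where $Q$ is a fixed column reduced denominator and $P$ is any real polynomial matrix with column degrees bounded by the indices [17]. By Hermite interpolation, members of $\mathcal T$ have arbitrary jets modulo $t^2$ at any $d+1$ finite positive frequencies. They also have an arbitrary jet modulo $t^{2d+2}$ at any one frequency in $[0,\infty]$.

Let $\mathcal B\subset\mathcal T$ consist of the matrices that are either flat of order $2$ at $d+1$ finite positive frequencies, or flat of order $2d+2$ at some frequency. Each free frequency lowers the codimension by at most one, so $\mathcal B$ has codimension at least $d+1$. For a generic plant, therefore,

$$T_0\notin\mathcal B+\operatorname{span}(T_1,\dots,T_d),$$

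and no $T_x$ belongs to $\mathcal B$.

For $x\in\mathcal C$, the functions $1-\lambda_i$ associated with $T_x$ are nonnegative and hence vanish to even order. There are thus at most $d$ finite positive peak frequencies, and at most $2d+2$ peak frequencies in all. At each of them, each of the $m$ factors $1-\lambda_i$ has order at most $2d$. ∎

*Proof of Theorem 1(b):* For $n\ge m(4d+3)$, combine Lemma 3 with part (a). For smaller $n$, use the bounded real lemma. ∎

### D. Feedback loops

Proposition 1 does not require $\mathcal M$ to be convex. It therefore applies to the standard plant of [1, Eq. (1)], with $n$ states, $D_{22}=0$ and a static gain $K\in\mathbb R^{m_2\times p_2}$. Controllers of fixed order reduce to this case by augmentation.

**Corollary 1.** Let $\mathcal K$ be a compact set of stabilizing gains whose closed loops have norm at most $1$ and peak count at most $\mu$. There is a BMI in $K$ and at most $c\,n^{1/4}$ auxiliary variables that is solvable for every $K\in\mathcal K$. Every stabilizing $K$ for which it is solvable satisfies $\|T_{w\to z}(K)\|_\infty\le1$. The constant $c$ depends only on $\mu$ and on the input and output dimensions.

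*Proof:* Let $\chi_K$ be the closed-loop characteristic polynomial. Both $\chi_K$ and the entries of $\chi_KT_{w\to z}(K)$ are determinants of matrices of the form $Z_0+Z_1KZ_2$. They therefore have degree at most $\min(m_2,p_2)$ in $K$.

The matrix (6), formed with $\chi_K$ and $T_{w\to z}(K)$, is then linear in a bounded number of monomials in $K$. Apply Proposition 1 in both frequency charts. Finally, introduce one variable for each monomial, defined by a bilinear equation from a monomial of lower degree. ∎

## V. THE LOWER BOUND

### A. Preparation

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with nonempty interior. Let $(\ell_t)_{t\in U}$ be a semialgebraic family of affine functions that are nonnegative on $\mathcal C$, where $U\subset\mathbb R^e$ is open and nonempty.

We say that the family *merges* on $\mathcal C$ if every $s\in U$ lies in the closure of an open set $V_s\subset U$ with this property: for each $t\in V_s$, some $x\in\mathcal C$ satisfies $\ell_s(x)=\ell_t(x)=0$.

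For $\nu\ge d+1$, write vectors of $\mathbb R^\nu$ as $X=(X_0,\dots,X_{\nu-1})$, and put $\pi X=(X_0,\dots,X_d)$. We identify the affine function $g+\sum f_ix_i$ with the linear form $gX_0+\sum f_iX_i$ on $\mathbb R^\nu$.

**Lemma 4.** Suppose $\mathcal C$ has an LMI description with $a$ auxiliary variables. Then there are an integer $\nu$ with $d+1\le\nu\le d+1+a$, a symmetric linear pencil $\widehat F$ on $\mathbb R^\nu$, an open ball $U'\subset U$ and an analytic matrix function $Z$ on $U'$ such that

$$\ell_t(X)=\operatorname{Tr}\big(Z(t)^T\widehat F(X)Z(t)\big),\qquad t\in U',\ X\in\mathbb R^\nu.\tag{7}$$

Moreover, every $x\in\mathcal C$ has a lift $X$ with $\pi X=(1,x)$ and $\widehat F(X)\succeq0$, and these lifts can be chosen in a bounded set.

*Proof:* Homogenize the LMI, and restrict it to the linear span of its solutions $(1,x,y)$. Since $\mathcal C$ has interior points, $\pi$ is surjective on this span. We may therefore identify the span with $\mathbb R^\nu$ without changing the first $d+1$ coordinates.

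The null space of the pencil at a relative interior solution is annihilated at every point of the span. Delete this null space and add a diagonal entry $X_0$. The resulting pencil $\widehat F$ is positive definite somewhere. Each $\ell_t$ is nonnegative where $\widehat F\succ0$, and hence where $\widehat F\succeq0$. Semidefinite duality under Slater's condition gives (7) for each $t$. Choose $Z$ semialgebraically, and let $U'$ be a ball on which it is analytic.

Next compress $\widehat F$ to the span of the columns of all $Z(t)$, $t\in U'$. This preserves (7) and the existence of lifts. Some finite sum $\sum_iZ(t_i)Z(t_i)^T$ is now positive definite. By (7), $\widehat F(X)\succeq0$ therefore implies $\|\widehat F(X)\|\le c\|\pi X\|$.

Finally, project each lift onto the orthogonal complement of $\ker\pi\cap\ker\widehat F$. The map $X\mapsto(\pi X,\widehat F(X))$ is injective on that complement, so the projected lifts are bounded. ∎

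### B. Determination by finitely many subspaces

Put $r=\lfloor\nu^2/4\rfloor$, and let $\mathbf L=(L_1,\dots,L_r)$ be a tuple of subspaces of $\mathbb R^\nu$. We call a linear form $\ell$ *tied to* $\mathbf L$ if there are a subspace $L$ and a vector $X\in L$ such that

$$X_0=1,\qquad\ell\in L^\perp,\qquad\ell\otimes X\in\sum_{i=1}^r(L+L_i)^\perp\otimes(L\cap L_i).\tag{8}$$

This is a semialgebraic relation between $\ell$ and $\mathbf L$. It makes no reference to the size of an LMI.

**Lemma 5.** In the situation of Lemma 4, suppose that $(\ell_t)$ merges on $\mathcal C$. Then there is a tuple $\mathbf L$ to which $\ell_s$ is tied for all $s$ in a nonempty open set.

*Proof:* For $s,t\in U'$, define a subspace and a linear form by

$$L(t)=\{X:\widehat F(X)Z(t)=0\},\qquad\kappa_{s,t}(X)=\operatorname{Tr}\big(Z(s)^T\widehat F(X)Z(t)\big).$$

Then $\kappa_{s,t}$ annihilates $L(s)+L(t)$, and $\kappa_{s,s}=\ell_s$. If $\widehat F(X)\succeq0$ and $\ell_t(X)=0$, then $X\in L(t)$ by (7).

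Fix $s\in U'$. The linear system defining $L(s)\cap L(t)$ is analytic in $t$. Apply Cramer's rule to a largest minor that does not vanish identically. This gives analytic vectors $X^\alpha(t)\in L(s)\cap L(t)$ on $U'$ that span this intersection for $t$ in a dense open set $U_s$. Put

$$\Omega_s=\operatorname{span}\{\kappa_{s,t}\otimes X^\alpha(t):\ t\in U',\ \text{all }\alpha\}\subset L(s)^\perp\otimes L(s).$$

Then $\dim\Omega_s\le r$.

Let $t\to s$ within $V_s\cap U_s$. The merging property and Lemma 4 provide bounded vectors $X(t)\in L(s)\cap L(t)$ with $X_0(t)=1$. The tensors $\kappa_{s,t}\otimes X(t)$ belong to $\Omega_s$. Passing to a subsequence gives

$$\ell_s\otimes X\in\Omega_s\quad\text{for some }X\in L(s)\text{ with }X_0=1.\tag{9}$$

Since $\dim\Omega_s\le r$, the tensors $\kappa_{s,t_i}\otimes X^\alpha(t_i)$ span $\Omega_s$ for some $(t_1,\dots,t_r)\in(U')^r$. By analyticity they do so for a dense open set of tuples. For each such tuple, (9) shows that $\ell_s$ is tied to $(L(t_1),\dots,L(t_r))$.

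By Baire's theorem, one tuple works for all $s$ in a countable dense subset of $U'$. The set of $s$ for which $\ell_s$ is tied to the corresponding $\mathbf L$ is semialgebraic. Being dense in $U'$, it has interior points. ∎

**Lemma 6.** Fix $\mathbf L$ and a linear form $\ell$. There are only finitely many real $c$ for which $\ell^c=\ell+cX_0$ is tied to $\mathbf L$.

*Proof:* Otherwise these values contain an interval. Choose the data of (8) semialgebraically in $c$, writing

$$\ell^c\otimes X=\sum_{i=1}^r\sum_{\alpha=1}^\nu\kappa^{i\alpha}\otimes X^{i\alpha},\qquad\kappa^{i\alpha}\in(L+L_i)^\perp,\quad X^{i\alpha}\in L\cap L_i.\tag{10}$$

On a subinterval all these data are differentiable in $c$, as is the orthogonal projector $\Pi$ onto $L$. Denote derivatives by a dot.

If $v(c)\in L$ and $\kappa\in L^\perp$, differentiating $v=\Pi v$ gives $\kappa(\dot v)=\kappa(\dot\Pi v)$. Pairing (10) with $\dot\Pi$ therefore yields

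$$\ell^c(\dot X)=\sum_{i,\alpha}\kappa^{i\alpha}(\dot X^{i\alpha}).$$

The right side vanishes, because $X^{i\alpha}$ stays in the fixed subspace $L_i$, which $\kappa^{i\alpha}$ annihilates. On the other hand, differentiating $\ell^c(X)=0$ gives $\ell^c(\dot X)=-X_0=-1$. This is a contradiction. ∎

We now let the constant term of $\ell_t$ vary. Let $f_1,\dots,f_d$ be semialgebraic functions on $\mathbb R^e$. Let $\mathcal G$ be a finite-dimensional affine space of analytic semialgebraic functions on $\mathbb R^e$. For $g\in\mathcal G$, put

$$\ell_{g,t}(x)=g(t)+\sum_{i=1}^df_i(t)x_i .$$

**Proposition 2.** For each $a\ge0$ there is a semialgebraic set $\mathcal G_a\subset\mathcal G$, of dimension at most $(d+1+a)^4/16$, with the following property. Let $\mathcal C$ be compact and convex with nonempty interior. If $a(\mathcal C)\le a$, and $(\ell_{g,t})_{t\in U}$ merges on $\mathcal C$ for some $U$, then $g\in\mathcal G_a$.

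If $\mathcal G$ and the $f_i$ depend semialgebraically on parameters, so does $\mathcal G_a$.

*Proof:* For a tuple $\mathbf L$, let $\mathcal G(\mathbf L)$ be the set of $g$ such that $\ell_{g,s}$ is tied to $\mathbf L$ for all $s$ in some nonempty open set. This condition is semialgebraic in $g$, $\mathbf L$ and any parameters.

By analyticity, such a $g$ is determined by its values at finitely many rational points of that open set. By Lemma 6, each of these values lies in a finite set that depends only on the point and on $\mathbf L$. Hence $\mathcal G(\mathbf L)$ is countable, and therefore finite.

Let $\mathcal G_a$ be the union of the sets $\mathcal G(\mathbf L)$ over all $\nu\le d+1+a$ and all tuples $\mathbf L$ in $\mathbb R^\nu$. Each Grassmannian of $\mathbb R^\nu$ has dimension at most $r$. The tuples thus form a set of dimension at most $r^2\le\nu^4/16$, which gives the dimension bound. The stated property follows from Lemmas 4 and 5. ∎

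### C. Merging peaks

It remains to find plants on which two peaks can be brought together.

*Proof of Theorem 2:* Setting $x_7=\dots=x_d=0$ in an LMI description adds no variables, so we may assume $d=6$. Put

$$z=\frac{1-j\omega}{1+j\omega},\qquad u=\frac{z+z^{-1}}2,\qquad v=\frac{z-z^{-1}}2 .$$

Then $|z|=1$, $u$ is real and $v$ is purely imaginary. Near $\omega=1$, the function $u$ is a local coordinate that vanishes at $\omega=1$, and $v\ne0$. Consider the reference plant

$$T_x(j\omega)=z^4\big(1-u^4+x_1+x_2u+x_3u^2+x_4u^3+v(x_5+x_6u)\big).\tag{11}$$

This is a real polynomial of degree at most $8$ in $z$. For every $n\ge8$ it has a realization (1) with $(A,B)$ controllable and all eigenvalues of $A$ equal to $-1$.

For (11) and all nearby plants, $\mathcal C$ is compact, because $T_1,\dots,T_6$ are linearly independent. It also has interior points, because $x=(-\frac12,0,\dots,0)$ gives norm $\frac12$ in (11).

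For $t=(\omega,\varphi)\in\mathbb R^2$, put

$$\zeta(\varphi)=\frac{1+j\varphi}{\sqrt{1+\varphi^2}},\qquad\ell_t(x)=1-\operatorname{Re}\big(\overline{\zeta(\varphi)}\,T_x(j\omega)\big).$$

These functions are nonnegative on $\mathcal C$. We show that they merge for $t$ near $(1,0)$.

For $\omega$ near $1$ and small $x$, let

$$\psi_x(\omega)=1-|T_x(j\omega)|^2,\qquad\phi_x(\omega)=\frac{\operatorname{Im}T_x(j\omega)}{\operatorname{Re}T_x(j\omega)} .$$

Using divided differences, consider the six equations

$$\begin{gathered}
\psi_x[\omega_1]=\psi_x[\omega_1,\omega_1]=\psi_x[\omega_1,\omega_1,\omega_2]=\psi_x[\omega_1,\omega_1,\omega_2,\omega_2]=0,\\
\phi_x[\omega_1]=\varphi_1,\qquad\phi_x[\omega_1,\omega_2]=\beta .
\end{gathered}\tag{12}$$

For the reference plant they hold at $x=0$, $\omega_1=\omega_2=1$, $\varphi_1=0$ and $\beta=-4$. At $x=0$, a variation $\xi$ of the gains has the first-order effects

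$$\delta\psi=-2(1-u^4)(\xi_1+\xi_2u+\xi_3u^2+\xi_4u^3),\qquad
\delta\arg T=\frac{(\xi_5+\xi_6u)\operatorname{Im}v}{1-u^4}.$$

The Jacobian of (12) with respect to $x$ is therefore invertible at this point. By the implicit function theorem, (12) has a small solution $x$ for all nearby plants and all $(\omega_1,\omega_2,\varphi_1,\beta)$ near $(1,1,0,-4)$.

After shrinking these neighborhoods, the solution is feasible. Indeed, on a fixed interval around $1$ the fourth derivative of $\psi_x$ remains positive. On that interval, (12) gives

$$\psi_x(\omega)=(\omega-\omega_1)^2(\omega-\omega_2)^2\,\psi_x[\omega_1,\omega_1,\omega_2,\omega_2,\omega]\ge0 .$$

By symmetry, $\psi_x\ge0$ near $-1$ as well. On the rest of $\mathbb R\cup\{\infty\}$, the reference function $\psi_0$ is bounded below by a positive constant, so $\psi_x>0$ there.

Now put $s=(\omega_1,\varphi_1)$ and $t=(\omega_2,\varphi_1+\beta(\omega_2-\omega_1))$. Equations (12) give $\ell_s(x)=\ell_t(x)=0$. As $\omega_2\ne\omega_1$ and $\beta$ vary, these points $t$ fill an open set whose closure contains $s$. Thus the family merges for every plant in an open neighborhood $\mathcal O$ of (11). We may assume that $(A,B)$ is controllable throughout $\mathcal O$.

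Fix all data except $(C_0,D_0)$, and apply Proposition 2 with $g=1-\operatorname{Re}(\bar\zeta T_0)$. By controllability, $(C_0,D_0)\mapsto g$ is injective, so $\dim\mathcal G=n+1$. If $(a+7)^4<16(n+1)$, then $\dim\mathcal G_a<n+1$.

The sets $\mathcal G_a$ depend semialgebraically on the remaining data. Hence the plants in $\mathcal O$ with $a(\mathcal C)<2(n+1)^{1/4}-7$ lie in a proper algebraic subset. Its complement in $\mathcal O$ is the required open set. ∎

**Example 3. Four gains.** For linear phase systems, four gains already force this growth. With $z$ and $u$ as above, let

$$T_x(j\omega)=z^k\big(1-g(u)+p_x(u)\big),$$

where $k\ge4$, the polynomial $g$ has degree at most $k$ and is close to $u^4$, and $p_x$ is the cubic with coefficients $x\in\mathbb R^4$. This plant has a realization with $2k$ states. Its feasible set is defined by $0\le g-p_x\le2$ on $[-1,1]$, and is compact with nonempty interior.

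For $s,t$ near $0$, the Hermite interpolant of $g$ at $s,s,t,t$ is feasible. The functions $\ell_t(x)=g(t)-p_x(t)$ therefore merge. For generic $g$ near $u^4$, Proposition 2 gives $a(\mathcal C)\ge2(k+1)^{1/4}-5$. □

## VI. CONCLUSION

For affine $H_\infty$ constraints with a fixed number of gains and fixed channel dimensions, generic plants admit exact LMIs with $O(n^{1/4})$ auxiliary variables. For scalar channels with at least six gains, that order is necessary on an open set of plants. In this setting the quadratic count of the bounded real lemma can be avoided, but growth with the plant order cannot. Both facts come from the peak frequencies on which the method of [1] is built: there are few of them, and they can merge.

These are asymptotic statements about the number of variables, and we make no claim about running time. The number of blocks in (5) depends on the conditioning of the plant and may be very large. It remains open how far variables can be traded against total matrix size, and what the order of growth is for plants with many simultaneous peaks.
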